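# Lifetime consumption and investment under limits on the law of the drawdown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite horizon consumption-investment problem in the Black and Scholes model when the drawdown of discounted wealth is limited through risk measures, such as the average drawdown, the drawdown-at-risk, the conditional drawdown-at-risk or the Ulcer index. The limits bear on the law of the drawdown at an independent exponential time, given the running maximum. For any family of distortion limits which is uniformly bounded and uniformly Lipschitz at the origin, we determine exactly, in the weak formulation, which joint laws of consumption and running maximum can be financed. The problem is thereby equivalent, for every utility function, to a deterministic savings problem. When the limits do not depend on the level of wealth, we solve it explicitly in two cases: for general utility, under an integrability condition and one limit which enforces solvency; and for power and logarithmic utility under any such family, up to a minimization over distortions. Without consumption, we show that if the relative drawdown has long run density $f$, the running maximum grows at most at $(\int\sqrt f\,)^2$ times the Kelly rate. This bound is attained for smooth positive $f$.

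**Key words:** portfolio allocation, drawdown, distortion risk measure, quantile formulation, running maximum.

**AMS 2020 subject classifications:** 91G10, 91G70, 93E20, 60H30.

## 1 Introduction

The dynamic theory of investment under drawdown control has mainly dealt with a hard floor: wealth must stay above a fraction $\alpha$ of its running maximum. Grossman and Zhou [11] and Cvitanić and Karatzas [7] found the strategy of maximal long term growth. Cherny and Obłój [5] and Kardaras, Obłój and Platen [13] carried this analysis to general semimartingale models. For the lifetime consumption criterion of Merton [15], Roche [17] treated power utility, and Elie and Touzi [9] obtained an explicit solution for a general class of utility functions.

A floor controls only the worst drawdown. Funds are also judged by how deep their drawdowns usually are, and by the share of time they spend in them. Chekhlov, Uryasev and Zabarankin [3] introduced for this purpose the conditional drawdown-at-risk, which interpolates between the average and the maximal drawdown, and optimized constant portfolios on sample paths. In continuous time, Chen, Landriault, Li and Li [4], Angoshtari, Bayraktar and Young [2], and Sekine and Wunsch [20] minimize the probability of a drawdown, or the time spent in it, over an exponential lifetime. Consumption is absent or prescribed in these papers. A penalized variant of the consumption problem appears in Rogers [19]. To our knowledge, the Merton problem under limits on the law of the drawdown has not been solved.

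In this paper, we ask which joint laws of consumption, drawdown and running maximum, at an independent exponential time, can be produced by trading. We prove that every solvent strategy satisfies a family of budget inequalities, one for each distortion risk measure, which are linear in the quantile functions (Theorem 3.1). Up to reducing the drawdown, and up to an arbitrarily small error, there is no other restriction (Corollary 3.1).

Our main result, Theorem 3.2, is exact. Impose any family of distortion limits on the drawdown given the running maximum, subject to the uniform bound of Assumption 2.1. Then the attainable laws of consumption and running maximum are those of a deterministic savings problem. Each distortion supplies an interest rate and a price schedule, computed from a scalar differential equation in which the utility function plays no part. Explicit solutions follow in Theorems 3.3 and 3.4. Theorem 3.5 is the counterpart for long term growth.

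In contrast with [9], we do not use dynamic programming. The solution in [9] rests on the linearity of the dual equation, which is lost when the drawdown is penalized. We work with the forward equation in quantile coordinates. Quantile formulations at a fixed horizon go back to Dybvig [8], see also He and Zhou [12]. Our budget inequalities are analogues, with a risk premium and consumption, of the condition of Rogers [18] on the joint law of a martingale and its maximum. For driftless processes with a prescribed law at an exponential time, see Cox, Hobson and Obłój [6] and Forde [10].

Some restrictions should be noted. Wealth is discounted, as in [9], and starts at its maximum. Strategies are understood in the weak sense. The limits are conditional on the running maximum, and we remove the conditioning only for logarithmic utility with concave distortions, and for long term growth. For general utility under several limits, we obtain the deterministic problem but no closed form.

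Section 2 formulates the problem and Section 3 states the results. Section 4 explains formally where the budget inequalities come from. The proofs are in Section 5.

## 2 Problem formulation

The market consists of a non-risky asset, taken as numéraire, and a risky asset with constant volatility and constant risk premium $\lambda>0$. We fix an initial capital $x>0$ and a discount rate $\beta>0$, and set
$$k:=\lambda^2/2,\qquad \gamma:=\beta/k .$$

### 2.1 Consumption-portfolio strategies and their lifetime law

A *strategy* consists of a filtered probability space, a Brownian motion $W$, and progressively measurable processes $C\ge0$ and $\theta$ such that $C+\theta^2$ is a.s. locally integrable. Here $C$ is the consumption rate, and $\theta$ is the risky position multiplied by the volatility. The wealth, its running maximum and the drawdown are
$$X_t=x-\int_0^tC_v\,dv+\int_0^t\theta_v\,(dW_v+\lambda\, dv),\qquad Z_t:=\sup_{v\le t}X_v,\qquad D_t:=Z_t-X_t .$$
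The strategy is *solvent* if $X\ge0$.

Let $\mathbf e$ be exponential with rate $\beta$, and let $\mathbf s$ be uniform on $(0,1)$. They are independent of each other and of the strategy. The law of $(C_{\mathbf e},D_{\mathbf e},Z_{\mathbf e})$ is the normalized discounted occupation measure of $(C,D,Z)$.

### 2.2 Limits on the drawdown

A *distortion* is a nondecreasing left-continuous function $\varphi:(0,1]\to\mathbb R_+$. We set $\varphi(0):=\varphi(0+)$. For a bounded random variable $Y\ge0$, let
$$\rho_\varphi(Y):=\int_0^{\operatorname{ess\,sup}Y}\varphi\big(\mathbb P[Y>y]\big)\,dy .$$
The usual measures of drawdown are obtained as follows.

| $\varphi(s)$ | $\rho_\varphi$ |
|---|---|
| $1$ | maximal drawdown |
| $s$ | average drawdown |
| $\mathbf 1_{\{s>\varepsilon\}}$ | drawdown-at-risk, $\mathrm{VaR}_\varepsilon(Y):=\inf\{y\ge0:\mathbb P[Y>y]\le\varepsilon\}$ |
| $\min(s/\varepsilon,1)$ | conditional drawdown-at-risk |

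A *mandate* is a countable family of distortions $\varphi_i^z$, which may depend in a Borel way on a level $z\ge x$, with $\varphi_1^z\equiv1$. A strategy is *admissible* if it is solvent and
$$\rho_{\varphi_i^z}\big(D_{\mathbf e}\,\big|\,Z_{\mathbf e}=z\big)\le z\qquad\text{for all } i\text{ and almost every }z, \tag{2.1}$$
with respect to the law of $Z_{\mathbf e}$. A tolerance $\delta$ for the relative drawdown is imposed by dividing the distortion by $\delta$. The constraint of [9] corresponds to $\varphi\equiv1/(1-\alpha)$. The conditioning in (2.1) requires the limits to be met at each level of the high-water mark.

**Assumption 2.1** *For some $K\ge1$, every $\varphi_i^z$ belongs to*
$$\mathcal D_K:=\{\varphi:\ \varphi(0)\le K,\ \ \varphi(s)\le\varphi(0)+Ks\ \text{ on }(0,1]\}.$$

Any finite family of the above examples, with fixed tolerances, satisfies this assumption. So does a limit $\mathbb E[Y^2]^{1/2}\le\delta$ on the Ulcer index of $Y\in[0,1]$. Indeed, by the Cauchy-Schwarz inequality, it amounts to $\rho_\varphi(Y)\le1$ for a dense set of concave $\varphi$ with $\varphi(0)=0$, $\|\varphi'\|_2\le1/\delta$ and $\varphi'\le1/\delta^2$.

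By Helly's theorem, $\mathcal D_K$ is a compact convex subset of $L^1(0,1)$. On this set, convergence implies a.e. convergence, and $\varphi\mapsto\varphi(0)$ is continuous. We denote by $\Phi(z)$ the closed convex hull of the $\varphi_i^z$, and set
$$\Phi_+(z):=\{\varphi\in\Phi(z):\varphi(0)>0\}.$$
The map $\varphi\mapsto\rho_\varphi(Y)$ is affine. It is lower semicontinuous by left-continuity and Fatou's lemma. Hence (2.1) extends to all $\varphi\in\Phi(z)$.

### 2.3 The optimal consumption-investment problem

For a Borel function $U:\mathbb R_+\to[-\infty,\infty)$, the value of the problem is
$$u(x):=\sup\ \mathbb E\Big[\int_0^\infty e^{-\beta t}U(C_t)\,dt\Big]=\sup\ \frac1\beta\,\mathbb E\big[U(C_{\mathbf e})\big],$$
where the supremum is over admissible strategies. The criterion is set to $-\infty$ when $\mathbb E[U(C_{\mathbf e})^-]=\infty$.

## 3 The main results

### 3.1 The prices attached to a distortion

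**Lemma 3.1** *Let $\varphi$ be a distortion with $\varphi(0)>0$. There is a unique increasing bi-Lipschitz function $h=h_\varphi$ on $[0,1]$ such that*
$$\frac{k}{h'(s)}+\frac{\beta s}{h(s)}=\varphi(s)\quad\text{a.e.},\qquad h(0)=0. \tag{3.1}$$
*It satisfies*
$$\frac k{\varphi(s)}\le h'(s)\le\frac{k+\beta}{\varphi(s)}\le\frac{h(s)}s\le\frac{k+\beta}{\varphi(0)}. \tag{3.2}$$
*Moreover:*

(i) *If $\varphi\le\psi$, then $h_\varphi\ge h_\psi$.*

(ii) *If $\varphi_n\to\varphi$ a.e., with $\inf_n\varphi_n(0)>0$ and $\sup_n\varphi_n(1)<\infty$, then $h_{\varphi_n}\to h_\varphi$ uniformly and $h'_{\varphi_n}\to h'_\varphi$ a.e.*

(iii) *There is $\varepsilon_0\in(0,1/2]$, depending only on $(K,k,\beta)$, such that $h_\varphi(s)\ge h_1(s)=(k+\beta)s$ whenever $\varphi\in\mathcal D_K$ and $0<\varphi(0)\le\varepsilon_0$.*

**Proof.** Extend $\varphi$ by $\varphi(1)$ beyond $1$. Define $\sigma_0:=0$ and
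$$\sigma_{n+1}(\xi):=\frac\xi k\int_0^1v^\gamma\varphi(\sigma_n(\xi v))\,dv,\qquad\xi\ge0 .$$
By induction, $\sigma_n(\xi)$ is nondecreasing in $n$ and in $\xi$. By left-continuity, the limit $\sigma$ is a fixed point. Hence
$$\varphi(0)\le(k+\beta)\,\sigma(\xi)/\xi\le\varphi(\sigma(\xi)),\qquad k\sigma'+\beta\sigma/\xi=\varphi(\sigma)\ \text{ a.e.}$$
It follows that $\varphi(\sigma)/(k+\beta)\le\sigma'\le\varphi(\sigma)/k$. Thus $h:=\sigma^{-1}$ satisfies (3.1) and (3.2).

Let $h$ and $\tilde h$ be solutions for $\varphi\le\psi$. By (3.1), $h'>\tilde h'$ a.e. on $\{h<\tilde h\}$. So $(\tilde h-h)^+$ is nonincreasing, and therefore zero. This proves uniqueness and (i).

In (ii), the functions $h_{\varphi_n}$ are uniformly bi-Lipschitz. Along any uniformly convergent subsequence, their derivatives converge boundedly a.e. by (3.1). The limit thus solves (3.1), and we conclude by uniqueness.

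For (iii), if $s\le1/(2K)$, then $\varphi(s)\le1$ and (3.2) applies. For larger $s$, we have $h(s)\ge\int_0^{1/(2K)}k(\varepsilon_0+Kv)^{-1}dv$, which exceeds $k+\beta$ for small $\varepsilon_0$. □

We always use the version of $h'$ for which (3.1) holds everywhere on $(0,1]$. For a Borel function $c\ge0$ on $(0,1)$ and a number $g\ge0$, set
$$r_\varphi:=h_\varphi(1),\qquad\kappa_\varphi:=\frac{h_\varphi'}{h_\varphi},\qquad B_\varphi(c,g):=\int_0^1\frac{c(s)}{h_\varphi(s)}\,ds+\frac g{r_\varphi}.$$

### 3.2 The equivalent deterministic problem

A *plan* is a pair $(z,c)$ with the following properties. The function $z:\mathbb R_+\to[x,\infty)$ is nondecreasing and locally absolutely continuous, with $z(0)=x$. The function $c:\mathbb R_+\times(0,1)\to\mathbb R_+$ is Borel, and $c_\tau:=c(\tau,\cdot)$ depends on $\tau$ only through $z(\tau)$. The *law of the plan* is that of $(c(\mathbf e,\mathbf s),z(\mathbf e))$.

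Given a solvent strategy, let
$$z(\tau):=\inf\{z\ge x:\mathbb P[Z_{\mathbf e}>z]\le e^{-\beta\tau}\},$$
and let $c_\tau$ be the nondecreasing quantile function of $C_{\mathbf e}$ given $Z_{\mathbf e}=z(\tau)$. Then $(c(\mathbf e,\mathbf s),z(\mathbf e))$ has the law of $(C_{\mathbf e},Z_{\mathbf e})$.

**Theorem 3.1** *For every solvent strategy, this pair $(z,c)$ is a plan. For a.e. $\tau$, and all distortions with $\varphi(0)>0$,*
$$B_\varphi\big(c_\tau,\dot z(\tau)\big)\ \le\ \rho_\varphi\big(D_{\mathbf e}\,\big|\,Z_{\mathbf e}=z(\tau)\big). \tag{3.3}$$

We therefore call a plan *feasible* if
$$\int_0^1\frac{c(\tau,s)}{h_\varphi(s)}\,ds+\frac{\dot z(\tau)}{r_\varphi}\ \le\ z(\tau)\qquad\text{for a.e. }\tau\text{ and all }\varphi\in\Phi_+(z(\tau)). \tag{3.4}$$
For one $\varphi$, this is the budget of a saver who earns the riskless rate $r_\varphi$ and buys goods $s\in(0,1)$ at the prices $r_\varphi/h_\varphi(s)$.

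We next introduce the candidate strategy. Let $\varphi(0)>0$, $g\ge0$, and $c\ge0$ with $\int_0^1c(s)s^{-1}ds<\infty$. With $\kappa=\kappa_\varphi$, define nonnegative functions $a$, $q$ and $Q$ on $(0,1]$ by
$$a'=(2\kappa+\gamma s\kappa^2)\,a-c,\quad a(1)=g,\qquad q:=\frac{a\kappa^2}k,\qquad Q(s):=\int_s^1q(v)\,dv. \tag{3.5}$$

**Theorem 3.2** *Let Assumption 2.1 hold. A probability measure is the law of $(C_{\mathbf e},Z_{\mathbf e})$ for an admissible strategy if and only if it is the law of a feasible plan. In particular, for every $U$,*
$$u(x)=\sup_{(z,c)\ \text{feasible}}\ \int_0^\infty e^{-\beta\tau}\int_0^1U(c(\tau,s))\,ds\,d\tau .$$

*More precisely, let $(z,c)$ be feasible. There is a Borel choice $\varphi_\tau$ of maximizers of $B_\varphi(c_\tau,\dot z(\tau))$ over $\Phi_+(z(\tau))$, for a.e. $\tau$, which satisfies $\inf_\tau\varphi_\tau(0)>0$ and is constant on the intervals where $z$ is constant. For any such choice, define $a,\kappa,Q$ from $(\varphi_\tau,c_\tau,\dot z(\tau))$ by (3.5). Then there are an admissible strategy and adapted processes $(\tau_t,s_t)$ such that $(\tau_{\mathbf e},s_{\mathbf e})$ has the law of $(\mathbf e,\mathbf s)$ and, $dt\otimes d\mathbb P$-a.e.,*
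$$Z_t=z(\tau_t),\qquad D_t=Q(\tau_t,s_t),\qquad C_t=c(\tau_t,s_t),\qquad\theta_t=\frac2\lambda\,(a\kappa)(\tau_t,s_t). \tag{3.6}$$

The process $s_t$ is the rank of the current drawdown, with small values for deep drawdowns. If $c>0$, then $Q(\tau,\cdot)$ is strictly decreasing, and (3.6) is a feedback rule in $(X,Z)$.

The next statement shows that (3.3) also describes the joint laws of all three variables.

**Corollary 3.1** *Let $(z,c)$ be a plan. For each level $z$, let $Y^z$ be a random variable with values in $[0,z]$, whose law is Borel in $z$. Suppose that $B_\varphi(c_\tau,\dot z(\tau))\le\rho_\varphi(Y^{z(\tau)})$ for a.e. $\tau$ and all distortions with $\varphi(0)>0$. Then, for each $n\ge1$, there is a solvent strategy such that $(C_{\mathbf e},Z_{\mathbf e})$ has the law of the plan and, for almost every $z$,*
$$\mathrm{VaR}_{i/n}(D_{\mathbf e}\,|\,Z_{\mathbf e}=z)\le\mathrm{VaR}_{i/n}(Y^z)\vee\frac zn,\qquad 0\le i<n .$$

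**Proof.** Consider the mandate formed by $1$ and the distortions $z\,\mathbf 1_{\{s>i/n\}}/\big(\mathrm{VaR}_{i/n}(Y^z)\vee\frac zn\big)$. They lie in $\mathcal D_{n^2}$. The inequality $\rho_\varphi(Y^z)\le z$ holds for each of them, hence on $\Phi(z)$. So the plan is feasible, and Theorem 3.2 applies. □

### 3.3 Explicit solution under one limit

Let $U$ be increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U(0)=U(0+)$, $U'(0+)=\infty$ and $U'(\infty)=0$. Set $I:=(U')^{-1}$. For a distortion with $\varphi(0)>0$, write $h=h_\varphi$ and $R=R_\varphi:=r_\varphi\vee\beta$, and define
$$G(\zeta):=\int_0^\infty\!\!\int_0^1\frac{Re^{-R\tau}}{h(s)}\ I\Big(\frac{\zeta Re^{-(R-\beta)\tau}}{h(s)}\Big)\,ds\,d\tau,\qquad\zeta>0 .$$
If $G$ is finite, it is a continuous decreasing bijection of $(0,\infty)$. By (3.2), this is the case when $\int_1^\infty I(y)y^{-1}dy<\infty$ and $I(y)=O(y^{-1/(1-p)})$ at $0$ for some $p$ with $pR<\beta$.

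**Theorem 3.3** *Let the mandate consist of $1$ and of one distortion $\varphi\in\mathcal D_K$, independent of $z$, with $\varphi(0)\ge1$. Assume that $G$ is finite, and let $\zeta:=G^{-1}(x)$. Set*
$$\hat c(\tau,s):=I\Big(\frac{\zeta Re^{-(R-\beta)\tau}}{h(s)}\Big),\qquad\hat z(\tau):=G\big(\zeta e^{-(R-\beta)\tau}\big). \tag{3.7}$$
*Then $u(x)=\int_0^\infty\!\int_0^1e^{-\beta\tau}U(\hat c(\tau,s))\,ds\,d\tau$, and the strategy (3.6) with $\varphi_\tau\equiv\varphi$ is optimal.*

**Remark 3.1** For the floor $\varphi\equiv1/(1-\alpha)$, we find $h(s)=rs$ with $r=(1-\alpha)(k+\beta)$. The condition $\gamma/(1+\gamma)<1-\alpha$ of [9] reads $r>\beta$. In that case
$$G(\zeta)=\frac1r\int_0^\infty\frac{I(y)}y\Big(1\wedge\frac y\zeta\Big)^{r/(r-\beta)}dy,$$
which is the function $g$ of [9, (3.17)].

### 3.4 The power and logarithmic utility case

Let $U(c)=c^p/p$ for $p<1$, $p\ne0$, and let $U=\log$ for $p=0$. With $h$ and $R$ as above, define
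$$u_\varphi(x):=\frac{x^p}p\left[\frac{1-p}{\beta-pR}\int_0^1\Big(\frac{h(s)}R\Big)^{\frac p{1-p}}ds\right]^{1-p}\qquad\text{if }p\ne0\text{ and }pR<\beta,$$
$$u_\varphi(x):=\frac1\beta\left[\log(\beta x)+\frac R\beta-1+\int_0^1\log\frac{h(s)}R\,ds\right]\qquad\text{if }p=0,$$
and $u_\varphi(x):=\infty$ if $pR\ge\beta$.

**Theorem 3.4** *Let Assumption 2.1 hold, with a mandate independent of $z$.*

(i) *We have $u(x)=\min_{\varphi\in\Phi_+}u_\varphi(x)$. In particular, $u(x)$ is finite if and only if $p\,r_\varphi<\beta$ for some $\varphi\in\Phi_+$.*

(ii) *Suppose that $u(x)$ is finite, let $\varphi$ be a minimizer, and set $g:=(R-\beta)/(1-p)$. Then the strategy (3.6) with $\varphi_\tau\equiv\varphi$ and*
$$\hat z(\tau)=xe^{g\tau},\qquad\hat c(\tau,s)=\hat z(\tau)\Big(1-\frac gR\Big)\frac{h(s)^{1/(1-p)}}{\int_0^1h(v)^{p/(1-p)}dv} \tag{3.8}$$
*is optimal. Under it, $D_{\mathbf e}/Z_{\mathbf e}$ is independent of $Z_{\mathbf e}$.*

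(iii) *If $p=0$ and the distortions of the mandate are concave, this strategy is also optimal among the solvent strategies which satisfy the unconditional limits $\rho_\psi(D_{\mathbf e}/Z_{\mathbf e})\le1$, $\psi\in\Phi$.*

**Example 3.1** Impose a floor $\alpha\in[0,1)$, and a tolerance $\delta$ for the conditional drawdown-at-risk at level $\varepsilon$. By Lemma 3.1 (i), it suffices to minimize over one parameter $t\in[0,1)$, with
$$\varphi(s)=A_0+A_1\min(s,\varepsilon),\qquad A_0=\frac{1-t}{1-\alpha},\qquad A_1=\frac t{\delta\varepsilon}.$$
The equation for $\sigma=h^{-1}$ is then linear. Up to the point $\xi_\varepsilon$ where $\sigma=\varepsilon$,
$$\sigma(\xi)=\frac{A_0}k\int_0^\xi\Big(\frac v\xi\Big)^\gamma e^{A_1(\xi-v)/k}\,dv .$$
Beyond this point,
$$\sigma(\xi)=\frac{\varphi(1)\,\xi}{k+\beta}+\Big(\varepsilon-\frac{\varphi(1)\,\xi_\varepsilon}{k+\beta}\Big)\Big(\frac{\xi_\varepsilon}\xi\Big)^\gamma .$$

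### 3.5 Properties of the solution

We record three properties of the optimal strategy of Theorem 3.4.

First, the running maximum grows if and only if $r_\varphi>\beta$. Otherwise $a(1)=0$, and the agent closes the risky position as wealth returns to its maximum. The same behavior occurs in [2, 4].

Second, the soft limits never make the floor redundant. Suppose that the mandate consists of a floor $\alpha\ge0$ and of finitely many distortions vanishing at $0$. Since $\varphi(0)>0$, the minimizer gives positive weight to a constant distortion. By Lemma 5.2 below, $\rho_\varphi(D_{\mathbf e}/Z_{\mathbf e})=1$, so every limit with positive weight binds. Hence $\operatorname{ess\,sup}D_{\mathbf e}/Z_{\mathbf e}=1-\alpha$, however tight the other limits are.

Third, $a$ is continuous and $\kappa=k/(h\varphi-\beta s)$. A drawdown-at-risk limit with positive weight in $\varphi$ therefore makes the risky position jump upwards when the drawdown deepens past its threshold.

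### 3.6 Long term growth

Let now $C=0$. Denote by $\Delta:=D/Z$ the relative drawdown, and by $\mu_t:=t^{-1}\int_0^t\delta_{\Delta_v}dv$ its empirical law on $[0,1]$. The Kelly portfolio grows at the rate $k$.

**Theorem 3.5** (i) *For every solvent strategy without consumption, the following holds almost surely. If $t_n\to\infty$ and $\mu_{t_n}\to\mu$ weakly, and if $f$ is the density of the absolutely continuous part of $\mu$, then*
$$\limsup_{n\to\infty}\frac{\log Z_{t_n}}{t_n}\ \le\ k\Big(\int_0^1\sqrt{f(y)}\,dy\Big)^2 .$$

(ii) *Let $f$ be a probability density which is positive and $C^1$ on $[0,\delta]$, for some $\delta\le1$, and zero elsewhere. Under the feedback rule*
$$\theta_t=\frac{\lambda Z_t}{\sqrt{f(\Delta_t)}}\int_{\Delta_t}^\delta\sqrt{f(y)}\,dy,$$
*we have almost surely $\Delta<\delta$, $\mu_t\to f(y)\,dy$ and $t^{-1}\log Z_t\to k(\int\sqrt f\,)^2$.*

The uniform density on $[0,1-\alpha]$ gives the rate $(1-\alpha)k$ of [7, 11, 13]. For a $C^1$ penalty $\ell\ge0$ and a constant $\zeta>0$, the Cauchy-Schwarz inequality gives
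$$\Big(\int_0^1\sqrt f\Big)^2\le\Big(\zeta+\int\ell\,d\mu\Big)\int_0^1\frac{dy}{\zeta+\ell(y)} .$$
So each density $f\propto(\zeta+\ell)^{-2}$ maximizes growth among all strategies with no larger long run penalty. The choices $\ell(y)=y$ and $\ell(y)=y^2$ correspond to the average drawdown and the Ulcer index. For constant proportions, the law of the drawdown was studied by Maslov and Zhang [14].

## 4 Guessing the budget inequalities

This section is formal and is not used in the proofs. Consider a smooth feedback strategy, and fix a level $z=z(\tau)$. Let $n(y)$ and $S(y)$ be the density and the tail of $D_{\mathbf e}$ given $Z_{\mathbf e}=z$, and set $a:=\theta^2n/2$.

*Step 1: The forward equation.* Integrating it from $y$ to the deepest drawdown gives $-a_y=(\lambda\theta-C)n+\beta S$. At $y=0$, the quantity $a$ is the flux of $Z$ through the level $z$ divided by the density of $Z_{\mathbf e}$. This ratio is $\dot z$.

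*Step 2: Quantile coordinates.* Take $s=S(y)$ as the variable, and set $q:=1/n$. Then $\theta=\sqrt{2aq}$, and
$$a'=2\sqrt{kaq}+\beta sq-c,\qquad a(0)=0,\qquad a(1)=\dot z .$$

*Step 3: Linearization.* For any increasing $h$, with $\kappa=h'/h$, we have $2\sqrt{kaq}\le\kappa a+kq/\kappa$. Therefore
$$\Big(\frac ah\Big)'\le\Big(\frac k{h'}+\frac{\beta s}h\Big)q-\frac ch .$$
Now $\int_0^1\varphi q$ is the risk $\rho_\varphi$ of the drawdown. Choosing $h$ by (3.1) and integrating yields (3.3). Equality requires $q=a\kappa^2/k$, which leads to (3.5).

## 5 The verification argument

### 5.1 An Itô formula with a measurable parameter

The following is a form of the balayage formula, see [16, Chapter VI, §4].

**Lemma 5.1** *Let $Y\ge0$ be a continuous semimartingale with $Y_0=0$. Let $L$ be continuous, adapted and nondecreasing, with $\int Y\,dL=0$. Let*
$$F(y,l)=yf_0(l)+\int_0^y(y-v)f_1(v,l)\,dv,$$
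*where $f_0,f_1$ are Borel, $f_1$ is locally bounded from below, and $F_y$ is locally bounded. Then*
$$F(Y_t,L_t)=\int_0^tF_y(Y,L)\,dY+\frac12\int_0^tf_1(Y,L)\,d\langle Y\rangle .$$

**Proof.** For $F=f(y)\chi(l)$ with $f\in C^2$, $f(0)=0$ and $\chi\in C^1$, this is Itô's formula, because $f(Y)\,dL=0$. The identity is linear in $(f_0,f_1)$ and stable under bounded pointwise convergence. By the monotone class theorem, it holds for bounded Borel $f_0,f_1$. In general, we localize and replace $f_1$ by $f_1\wedge n$. We then pass to the limit by dominated convergence in the first integral and monotone convergence in the second. □

We shall also use the identity
$$\mathbb E\int_0^\infty e^{-\beta t}\chi(L_t)\,dL_t=\int_{L_0}^\infty\chi(l)\,\mathbb P[L_{\mathbf e}>l]\,dl,\qquad\chi\ge0. \tag{5.1}$$

### 5.2 Proof of Theorem 3.1

Let $\nu$ be the law of $Z_{\mathbf e}$, and set $\Lambda(z):=\mathbb P[Z_{\mathbf e}>z]$.

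**1.** Take $w\in C^1(\mathbb R_+)$ with $w>0$ and $w'>0$, and set $\bar w(y):=\int_0^yw$. Let $\chi\ge0$ be bounded and Borel, with bounded support. By Lemma 5.1, the process $e^{-\beta t}\chi(Z_t)\bar w(D_t)$ is the sum of a local martingale and of
$$\int_0^te^{-\beta v}\chi(Z_v)\Big\{w(0)\,dZ_v+\Big(C_vw-\lambda\theta_vw+\tfrac12\theta_v^2w'-\beta\bar w\Big)(D_v)\,dv\Big\}.$$
We have $-\lambda\theta w+\frac12\theta^2w'\ge-kw^2/w'$. By solvency, $D\le Z$ is bounded where $\chi(Z)\neq0$. We localize and take expectations. Monotone and dominated convergence, together with (5.1), then give
$$\mathbb E\big[\chi(Z_{\mathbf e})C_{\mathbf e}w(D_{\mathbf e})\big]+\beta w(0)\int_x^\infty\chi\Lambda\,dz\ \le\ \mathbb E\Big[\chi(Z_{\mathbf e})\Big(k\frac{w^2}{w'}+\beta\bar w\Big)(D_{\mathbf e})\Big]. \tag{5.2}$$

**2.** By (5.2), we have $\beta\Lambda(z)\,dz=g(z)\,\nu(dz)$ on $[x,\infty)$ for some Borel $g\ge0$, which vanishes at the atoms of $\nu$. Moreover, $\Lambda(z(\tau))=e^{-\beta\tau}$ unless $z(\tau)$ is an atom. Hence, with $0/0=0$,
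$$\int_0^\tau g(z(v))\,dv=\frac1\beta\,\mathbb E\big[g(z(\mathbf e))e^{\beta\mathbf e};\ \mathbf e\le\tau\big]=\frac1\beta\int_{[x,z(\tau)]}\frac g\Lambda\,d\nu=z(\tau)-x .$$
So $(z,c)$ is a plan, and $\dot z=g(z)$ a.e.

**3.** We disintegrate (5.2) for a countable set of functions $w$ which is dense for local $C^1$ convergence. For $\nu$-a.e. $z$, a pair $(C,D)$ with the law of $(C_{\mathbf e},D_{\mathbf e})$ given $Z_{\mathbf e}=z$ then satisfies
$$\mathbb E[Cw(D)]+g(z)w(0)\le\mathbb E\big[(kw^2/w'+\beta\bar w)(D)\big]\qquad\text{for all }w .$$
Fix such a $z$. Set $g:=g(z)$, $\bar y:=\operatorname{ess\,sup}D\le z$ and $S(y):=\mathbb P[D>y]$. For $\varepsilon>0$ and a positive continuous function $\eta$, choose $w=1/H$ on $[0,\bar y]$, where $H(y):=\varepsilon+\int_y^{\bar y}\eta$. We obtain
$$\mathbb E\Big[\frac C{H(D)}\Big]+\frac g{H(0)}\ \le\ \mathbb E\Big[\frac k{\eta(D)}\Big]+\beta\int_0^{\bar y}\frac{S(y)}{H(y)}\,dy. \tag{5.3}$$
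This extends to every Borel $\eta$ which is bounded and bounded away from zero, by approximation a.e. for the sum of Lebesgue measure and the law of $D$. If $\bar y=0$, letting $\eta(0)\to\infty$ gives $C=0$ and $g=0$, and (3.3) holds. We now assume $\bar y>0$.

**4.** Suppose first that $\varphi$ is continuous, so that $h=h_\varphi\in C^1((0,1])$. Take nested partitions $0=y_0<\dots<y_N=\bar y$, with mesh tending to zero, which eventually contain any given atom of $D$. Set $\eta(0):=1/\varepsilon$ and
$$\eta:=\varepsilon+\frac{h(S(y_{i-1}))-h(S(y_i))}{y_i-y_{i-1}}\qquad\text{on }(y_{i-1},y_i].$$
Then $H(y)\to h(S(y))+\varepsilon(1+\bar y-y)$ at every $y\in[0,\bar y]$. By the mean value theorem, there are positive $\xi_i\in[S(y_i),S(y_{i-1})]$ with
$$\mathbb E\Big[\frac k{\eta(D)}\Big]\le k\varepsilon+\sum_i(y_i-y_{i-1})\frac k{h'(\xi_i)} .$$
Since $k/h'\le\varphi(1)$, the sum converges to $\int_0^{\bar y}k/h'(S(y))\,dy$. By (3.1), the upper limit of the right hand side of (5.3) is at most $k\varepsilon+\rho_\varphi(D)$.

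Randomizing at the atoms of $D$, we find a uniform variable $\Upsilon\ge S(D)$. We pass to the limit along the partitions, and then let $\varepsilon\to0$. This gives
$$\mathbb E\big[C/h(\Upsilon)\big]+g/r_\varphi\le\rho_\varphi(D).$$
As $1/h$ is decreasing, the Hardy-Littlewood rearrangement inequality bounds the expectation from below by $\int_0^1c/h$, where $c$ is the nondecreasing quantile function of $C$. This is (3.3).

For general $\varphi$, apply this to the continuous distortions $n\int_{s-1/n}^s\varphi(v\vee0)\,dv\le\varphi(s)$, and conclude by Lemma 3.1 (ii) and Fatou's lemma. □

### 5.3 The candidate drawdown

**Lemma 5.2** *Let $a,q,Q$ be defined from $(\varphi,c,g)$ by (3.5), and write $B_\psi:=B_\psi(c,g)$.*

(i) *The function $Q$ is bounded, and $a/h_\varphi\le B_\varphi$. For every distortion, $\rho_\psi(Q(\mathbf s))=\int_0^1\psi q$.*

(ii) *If $\psi(0)>0$, then $B_\psi\le\int_0^1\psi q$, with equality for $\psi=\varphi$. Consequently $\psi\mapsto B_\psi$ is concave.*

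(iii) *If $\varphi$ maximizes $B_\psi$ over $\Phi_+(z)$, then $\int_0^1\psi q\le B_\varphi$ for all $\psi\in\Phi(z)$.*

**Proof.** For $\psi(0)>0$, equation (3.1) reads $\psi h_\psi=k/\kappa_\psi+\beta s$. Together with (3.5), this gives
$$\Big(\frac a{h_\psi}\Big)'=\psi q-\frac c{h_\psi}-\frac a{h_\psi}\,\frac{(\kappa_\varphi-\kappa_\psi)^2}{\kappa_\psi}. \tag{5.4}$$
For $\psi=\varphi$, integration over $[s,1]$ yields
$$\frac{a(s)}{h_\varphi(s)}+\int_s^1\varphi q=\frac g{r_\varphi}+\int_s^1\frac c{h_\varphi}\le B_\varphi .$$
Hence $q$ is integrable. The formula for $\rho_\psi$ is the change of variable $y=Q(s)$. This proves (i).

By (3.2), $s\kappa_\varphi(s)$ is bounded away from zero. So $\int_0^1a(s)s^{-2}ds<\infty$, and $a(s)/s\to0$ along some sequence $s\to0$. Integrating (5.4) over $[s,1]$ along this sequence proves the first part of (ii). Thus $B_\psi$ is a minimum of linear functions of $\psi$, and is concave.

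For (iii), let $q_\varepsilon$ be defined from $(\varphi_\varepsilon,c,g)$, where $\varphi_\varepsilon:=(1-\varepsilon)\varphi+\varepsilon\psi$ and $0<\varepsilon<1$. By maximality and (ii),
$$B_\varphi\ge B_{\varphi_\varepsilon}=(1-\varepsilon)\int\varphi q_\varepsilon+\varepsilon\int\psi q_\varepsilon\ge(1-\varepsilon)B_\varphi+\varepsilon\int\psi q_\varepsilon .$$
Hence $\int\psi q_\varepsilon\le B_\varphi$. By Lemma 3.1, $\kappa_{\varphi_\varepsilon}\to\kappa_\varphi$ a.e. as $\varepsilon\to0$, boundedly on compact subsets of $(0,1]$. So $q_\varepsilon\to q$ a.e., and Fatou's lemma concludes the proof. □

### 5.4 Proof of Theorem 3.2

Necessity follows from Theorem 3.1. Conversely, let $(z,c)$ be feasible, and set $g_\tau:=\dot z(\tau)$. On the null set of $\tau$ where $\dot z$ is undefined or (3.4) fails, we set $c_\tau=0$ and $g_\tau=0$. We also set $c(\tau,1):=0$. Since $1\in\Phi(z)$, we have $\int_0^1c_\tau(s)s^{-1}ds<\infty$.

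**1. Choice of the distortions.** The function $(\tau,\varphi)\mapsto B_{\varphi\vee\varepsilon_0}(c_\tau,g_\tau)$ is Borel in $\tau$, and continuous in $\varphi\in\mathcal D_K$ by Lemma 3.1 and dominated convergence. The correspondence $\tau\mapsto\Phi(z(\tau))$ is measurable, with nonempty compact values. Under these conditions, the measurable maximum theorem [1, Theorem 18.19] provides a Borel maximizer $\varphi_\tau$.

Where $\varphi_\tau(0)<\varepsilon_0$, we replace $\varphi_\tau$ by $1$. By Lemma 3.1 (iii), the result maximizes $B_\varphi(c_\tau,g_\tau)$ over $\Phi_+(z(\tau))$. We may take it constant on each of the countably many intervals where $z$ is constant.

From now on, $\varphi_\tau$ is any choice as in the statement. The bounds (3.2) are then uniform in $\tau$. We often omit $\tau$ from the notation.

**2. The state process.** The map $\tau\mapsto l=k\int_0^\tau r_{\varphi_v}dv$ is a bi-Lipschitz bijection of $\mathbb R_+$. Denote its inverse by $\tau(l)$. For $\tau=\tau(l)$, the map $s\mapsto\int_s^1(h')^2/h$ is a decreasing bijection from $(0,1]$ onto $\mathbb R_+$, by (3.2). Let $\Sigma(\cdot,l)$ be its inverse, and set
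$$b:=h'(\Sigma),\qquad m:=b\,\big(\beta\Sigma\,\kappa(\Sigma)-k\big),\qquad\text{so that}\quad\partial_j\Sigma=-h(\Sigma)/b^2 .$$
The functions $b$ and $m$ of $(j,l)$ are Borel and bounded, and $b$ is bounded away from zero. Consider the reflected equation
$$dJ_t=m(J_t,L_t)\,dt-\lambda b(J_t,L_t)\,dW_t+dL_t,\qquad J_0=L_0=0, \tag{5.5}$$
where $J\ge0$, and $L$ is continuous and nondecreasing with $\int J\,dL=0$.

This equation has a weak solution. Indeed, take a reflected Brownian motion $\tilde J$ with regulator $\tilde L$, and change time by the inverse of $\int_0^\cdot(\lambda b)^{-2}(\tilde J,\tilde L)\,dt$. This solves (5.5) without drift. The bounded drift is then added by Girsanov's theorem on the canonical space. We set $\tau_t:=\tau(L_t)$ and $s_t:=\Sigma(J_t,L_t)$.

**3. The law of $s_{\mathbf e}$.** Let $w\in C^1_c(\mathbb R_+)$ and $\bar w(j):=\int_0^jw$. Let $\chi\ge0$ be bounded and Borel, with bounded support. Lemma 5.1 applied to $\chi(L)\bar w(J)$, and (5.1), give
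$$\mathbb E\big[\chi(L_{\mathbf e})\,(kb^2w'+mw-\beta\bar w)(J_{\mathbf e},L_{\mathbf e})\big]+\beta w(0)\int_0^\infty\chi(l)\,\mathbb P[L_{\mathbf e}>l]\,dl=0. \tag{5.6}$$
Let $\mu$ be the law of $J_{\mathbf e}$ given $L_{\mathbf e}=l$, and set $N(j):=\mu((j,\infty))$. By the occupation times formula, $J$ spends no time at $0$. So $N(0)=1$ for almost every $l$.

Use (5.6) for a countable dense set of $w$ supported in $(0,\infty)$. For almost every $l$, we get $(kb^2\mu)'=m\mu-\beta N$ in the sense of distributions on $(0,\infty)$. The right hand side is a measure, so $kb^2\mu$ has a density $\omega$. Hence $\mu$ has a density too, and
$$\omega'=\frac m{kb^2}\,\omega-\beta N,\qquad N'=-\frac\omega{kb^2}. \tag{5.7}$$
This linear system has bounded coefficients. The pair $(kh(\Sigma),\Sigma)$ also solves it: both sides of the first equation equal $-k/\kappa(\Sigma)$.

Let $(\tilde\omega,\tilde N)$ be the difference of the two solutions, so that $\tilde N(0)=\tilde N(\infty)=0$. With $E(j):=\exp\big(-\int_0^jm/(kb^2)\big)$, we have
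$$(E\tilde\omega\tilde N)'=-E\Big(\beta\tilde N^2+\frac{\tilde\omega^2}{kb^2}\Big)\le0 .$$
Thus $\tilde\omega\tilde N\le0$, and $\tilde N^2$ is nondecreasing by (5.7). It follows that $\tilde N=0$, that is $N=\Sigma$. Therefore $s_{\mathbf e}$ is uniform and independent of $L_{\mathbf e}$.

**4. The law of $\tau_{\mathbf e}$.** Now take $w(0)=1$ in (5.6). By (5.7),
$$\int(kb^2w'+mw-\beta\bar w)\,d\mu=\int_0^\infty(\omega w)'\,dj=-k\,r_{\varphi_{\tau(l)}} .$$
Hence $k\,r_{\varphi_{\tau(l)}}\mathbb P[L_{\mathbf e}\in dl]=\beta\,\mathbb P[L_{\mathbf e}>l]\,dl$. This gives $\mathbb P[L_{\mathbf e}>l]=e^{-\beta\tau(l)}$, so $\tau_{\mathbf e}$ is exponential with rate $\beta$.

**5. The wealth process.** Define $F(j,l):=Q(\tau(l),\Sigma(j,l))$ and $X_t:=z(\tau_t)-F(J_t,L_t)$. From (3.5), with all functions evaluated at $s=\Sigma$,
$$F(0,l)=0,\qquad F_j=\frac a{kh},\qquad kb^2F_{jj}=c-(\kappa+\gamma s\kappa^2)a,\qquad mF_j=(\gamma s\kappa^2-\kappa)a .$$
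By Lemma 5.2 (i) and (3.4), we have $a/h\le z(\tau)$. Also $a\kappa=(a/h)h'$ and $s\kappa\le1$. So $F_j$ and $a\kappa$ are locally bounded, $F_{jj}$ is locally bounded from below, and Lemma 5.1 applies.

The boundary term is $F_j(0,L_t)\,dL_t=g_{\tau_t}d\tau_t$, which cancels $dz(\tau_t)$. We are left with
$$dX_t=(2a\kappa-c)\,dt+\frac2\lambda\,a\kappa\,dW_t=\theta_t\,(dW_t+\lambda\,dt)-C_t\,dt,$$
where $C$ and $\theta$ are given by (3.6). The same formula shows that $C$ is locally integrable.

We have $X_t\le z(\tau_t)$, with equality when $J_t=0$, and $\tau_t$ is constant on each excursion of $J$. Therefore $Z_t=z(\tau_t)$ and $D_t=Q(\tau_t,s_t)$.

**6. Admissibility.** Outside a null set, $(\varphi_\tau,c_\tau,g_\tau)$ depends on $\tau$ only through $z(\tau)$. By Steps 3 and 4, the law of $D_{\mathbf e}$ given $Z_{\mathbf e}=z(\tau)$ is thus that of $Q(\tau,\mathbf s)$. Lemma 5.2 and (3.4) give
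$$\rho_\psi\big(D_{\mathbf e}\,\big|\,Z_{\mathbf e}=z(\tau)\big)\le B_{\varphi_\tau}(c_\tau,g_\tau)\le z(\tau),\qquad\psi\in\Phi(z(\tau)).$$
For $\psi=1$, this says that $X_{\mathbf e}\ge0$ a.s., so $X\ge0$ by continuity. The strategy is admissible, and $(C_{\mathbf e},Z_{\mathbf e})$ has the law of the plan. □

### 5.5 Proofs of Theorems 3.3 and 3.4

Call *$\varphi$-problem* the deterministic problem in which (3.4) is imposed for a single distortion $\varphi$.

**Lemma 5.3** *Let $U$ be as in Section 3.3, let $\varphi(0)>0$, and assume that $G$ is finite. Then (3.7) is an optimal plan for the $\varphi$-problem, and satisfies its constraint with equality.*

**Proof.** For a plan, set $M(\tau):=\int_0^1c_\tau/h$. Since $\dot z\ge0$ and $R\ge r_\varphi$, the constraint implies $\dot z\le R(z-M)$. Hence
$$\int_0^\infty Re^{-R\tau}M(\tau)\,d\tau\le x. \tag{5.8}$$
For (3.7), we have $\hat z(\tau)=\int_\tau^\infty Re^{-R(v-\tau)}\hat M(v)\,dv$. So (5.8) is an equality, and $\hat z$ has derivative $R(\hat z-\hat M)$. If $r_\varphi>\beta$, then $R=r_\varphi$ and $\hat z$ is strictly increasing. Otherwise $\hat c$ does not depend on $\tau$, and $\hat z=\hat M=x$. In both cases $(\hat z,\hat c)$ is a plan, and the constraint is an equality.

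By (3.2), $\hat c(\tau,s)\ge I(A/s)$ for some constant $A$. Since $dU(I(y))=y\,dI(y)$, Fubini's theorem gives $\int_0^1U(I(A/s))\,ds=U(I(A))-AI(A)$. So the criterion of $\hat c$ is not $-\infty$. Finally, by concavity,
$$e^{-\beta\tau}U(c)\le e^{-\beta\tau}U(\hat c)+\zeta Re^{-R\tau}(c-\hat c)/h .$$
We integrate this inequality and use (5.8). □

**Proof of Theorem 3.3.** Every element of $\Phi$ is at most $\varphi$. By Lemma 3.1 (i), $\varphi$ maximizes $B_\psi(c,g)$ for all $(c,g)$. The result follows from Lemma 5.3 and Theorem 3.2. □

**Proof of Theorem 3.4.**

**1.** If $pR_\varphi<\beta$, then $G$ is finite, the plan (3.7) is (3.8), and its criterion is $u_\varphi(x)$ by direct integration. By Lemma 5.3 and Theorem 3.2, $u\le u_\varphi$ for all $\varphi\in\Phi_+$.

By Lemma 3.1 and the inequality $p/(1-p)>-1$, the map $\varphi\mapsto u_\varphi(x)\in(-\infty,\infty]$ is continuous on the compact set $\{\varphi\in\Phi:\varphi(0)\ge\varepsilon_0\}$. If $0<\varphi(0)<\varepsilon_0$, then $R_\varphi\ge R_1$ and the $\varphi$-problem is less constrained than the $1$-problem, so $u_\varphi\ge u_1$. Hence a minimizer $\varphi$ exists.

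**2.** Suppose that $u_\varphi(x)<\infty$. Fix $\psi\in\Phi_+$, and set $\varphi_\varepsilon:=(1-\varepsilon)\varphi+\varepsilon\psi$. For small $\varepsilon\ge0$, we have $pR_{\varphi_\varepsilon}<\beta$. Let $(c_\varepsilon,g_\varepsilon)$ be the values of $(c_\tau,\dot z(\tau))$ at $\tau=0$ in the plan (3.8) for $\varphi_\varepsilon$.

We claim that $B_\varphi(c_\varepsilon,g_\varepsilon)\ge x$. Otherwise, the consumption of this plan could be multiplied by a constant larger than $1$ within the $\varphi$-problem. This would give $u_\varphi>u_{\varphi_\varepsilon}$, against minimality. By the concavity in Lemma 5.2 (ii),
$$x=B_{\varphi_\varepsilon}(c_\varepsilon,g_\varepsilon)\ge(1-\varepsilon)x+\varepsilon B_\psi(c_\varepsilon,g_\varepsilon).$$
So $B_\psi(c_\varepsilon,g_\varepsilon)\le x$ for small $\varepsilon>0$, and Fatou's lemma gives $B_\psi(c_0,g_0)\le x=B_\varphi(c_0,g_0)$.

By scaling, (3.8) is feasible, and $\varphi_\tau\equiv\varphi$ is a choice of maximizers. Theorem 3.2 now gives $u=u_\varphi$ and the optimal strategy. Since $Q(\tau,s)=e^{g\tau}Q(0,s)$, the ratio $D_{\mathbf e}/Z_{\mathbf e}$ is a function of $s_{\mathbf e}$, and is independent of $Z_{\mathbf e}$.

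**3.** Suppose that $u_\varphi(x)=\infty$. Then $p>0$, and $r_\psi\ge\beta/p$ for all $\psi\in\Phi_+$. For $0<g<\beta/p$, consider the plan
$$z(\tau)=xe^{g\tau},\qquad c(\tau,s)=z(\tau)\Big(1-\frac{pg}\beta\Big)\frac{(k+\beta)s}{2K}.$$
It is feasible, because $h_\psi(s)\ge(k+\beta)s/(2K)$. Its criterion is a fixed positive multiple of $(\beta-pg)^{p-1}$, which tends to infinity as $g\uparrow\beta/p$. This completes the proof of (i) and (ii).

**4.** We turn to (iii). The strategy of (ii) meets the unconditional limits by independence. Take any other solvent strategy which meets them. Let $(z,c)$ be its plan, and set $\varrho(\tau):=\rho_\varphi(D_{\mathbf e}/Z_{\mathbf e}\,|\,Z_{\mathbf e}=z(\tau))$.

The function $\varphi(s)\mathbf 1_{\{s>0\}}$ is concave on $[0,1]$. So Jensen's inequality gives $\mathbb E[\varrho(\mathbf e)]\le\rho_\varphi(D_{\mathbf e}/Z_{\mathbf e})\le1$. Furthermore,
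$$\mathbb E\log z(\mathbf e)=\log x+\frac1\beta\,\mathbb E\Big[\frac{\dot z}z(\mathbf e)\Big],\qquad\log\frac cz\le\log\frac{\beta h}R-1+\frac{Rc}{\beta hz}.$$
Adding these relations and using (3.3), we find
$$\mathbb E\log C_{\mathbf e}\le\log x+\int_0^1\log\frac{\beta h}R\,ds-1+\frac R\beta\,\mathbb E[\varrho(\mathbf e)]\le\beta u_\varphi(x).\qquad\square$$

### 5.6 Proof of Theorem 3.5

With $\pi:=\theta/Z$ and $L:=\log(Z/x)$, we have
$$d\Delta_t=-\pi_t\,(dW_t+\lambda\,dt)+dL_t. \tag{5.9}$$

(i) Let $\eta$ be positive and continuous on $[0,1]$, let $\varepsilon\in(0,1)$, and set $w(y):=(\varepsilon+\int_y^1\eta)^{-1}$. By Itô's formula,
$$w(0)L_t=\bar w(\Delta_t)+\int_0^tw(\Delta)\pi\,dW+\int_0^t\Big(\lambda w(\Delta)\pi-\frac12w'(\Delta)\pi^2\Big)dv .$$
Since $w^2/w'=1/\eta$ is bounded, the process $\int w\pi\,dW-\frac\varepsilon2\int w'\pi^2dv$ is a.s. bounded from above. Maximizing the remaining integrand in $\pi$, we obtain
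$$w(0)L_t\le O(1)+\frac{kt}{1-\varepsilon}\int\frac{d\mu_t}\eta .$$
Almost surely, this holds for all rational $\varepsilon$ and a countable dense set of $\eta$. Along any sequence as in the statement, it gives
$$\limsup_{n\to\infty}\frac{L_{t_n}}{t_n}\le k\int_0^1\eta\,dy\int\frac{d\mu}\eta .$$
By approximation, this extends to every Borel $\eta$ which is bounded and bounded away from zero. Take $\eta=N$ on a Lebesgue null set carrying the singular part of $\mu$, and $\eta=(\sqrt f\vee N^{-1})\wedge N$ elsewhere. Both integrals tend to $\int\sqrt f$ as $N\to\infty$.

(ii) Set $\Psi(y):=\int_y^\delta\sqrt f$ and $\pi:=\lambda\Psi/\sqrt f$, extended by zero beyond $\delta$. This function is Lipschitz, so the reflected equation (5.9) with $\pi_t=\pi(\Delta_t)$ has a unique strong solution. Then $Z:=xe^L$ and $X:=Z(1-\Delta)$ correspond to the stated feedback rule.

The scale density of $\Delta$ is proportional to $\Psi^{-2}$, which is not integrable at $\delta$. Its speed density is proportional to $f$. Hence $\Delta$ stays in $[0,\delta)$ and is positive recurrent, with invariant density $f$. The ergodic theorem gives $\mu_t\to f(y)\,dy$. Since $\pi$ is bounded, (5.9) then yields
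$$\frac{L_t}t\longrightarrow\lambda\int_0^\delta\pi f=\lambda^2\int_0^\delta\Psi\sqrt f=k\,\Psi(0)^2\qquad\text{a.s.}\qquad\square$$
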